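# How Many Corgi Passes Make a Full Shuffle?

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-place pass of Corgi² loads the $N$ blocks of a dataset $n$ at a time, permutes each buffer uniformly, and writes it back. We determine, to leading order, how many passes make the order of the entire dataset nearly uniform when the grouping of blocks is chosen optimally. For sufficiently large polylogarithmic blocks there are two answers. A random schedule needs $\log_n N+O(1+\log_n\log N)$ passes. With a large enough polylogarithmic buffer, this is within two passes of a lower bound that holds for arbitrary rearrangements inside the buffer. A fixed or disclosed schedule needs $(3/2+o(1))\log_n N$ passes when $n=N^{o(1)}$, and this many suffice. Neither count grows with the block size. The guarantees are in total variation, so they apply to every loss and every optimizer. The proofs represent a buffer shuffle exactly as an average of independent walks with complex weights.

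## 1 Introduction

Large training sets are stored in blocks, and storage systems charge by the block. CorgiPile [2] therefore loads a few blocks at a time and shuffles only within its buffer. Livne, Kaplun, Malach and Shalev-Shwartz [1] add one offline pass of the same kind. Their method, Corgi², reduces the variance between homogeneous blocks by roughly the number $n$ of blocks in the buffer. They also suggest running the offline pass in place and repeating it.

Both papers aim to reproduce the effect of a full shuffle, and both use block variance as a proxy for it. We study the goal directly. *If we may choose which blocks share a buffer, how many passes produce a full shuffle?*

A natural guess is $2\log_n N$. This is the depth of the Beneš network, and networks of fair swaps on single items cannot do better. With large blocks the answer is smaller, and it depends on whether the schedule is itself a source of randomness.

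**Our Contributions.**

1. We give a random schedule that shuffles fully in $\log_n N+O(1+\log_n\log N)$ passes. No procedure can use fewer than $\log_n N$ (Theorem 1).
2. We show that the optimal constant for fixed schedules is $3/2$. The lower bound covers every schedule of buffer shuffles (Theorem 2).
3. We develop an exact representation of the joint motion of all examples (Appendix A). It yields both upper bounds and the $3/2$ lower bound.

**Related Work.** Aggarwal and Vitter [3] determined the order of the cost of permuting in external memory. Our Theorem 1(b) is their counting argument. Sanders [4] and Asharov et al. [5] shuffle in $O(\log_n N)$ passes by routing examples to random destinations, using piles of random size or padded buckets. Our passes keep every block full and use no routing information.

For local uniform shuffles, Håstad [6] showed that a constant number of row and column rounds mix a square array. Morris [7] gave the first polylogarithmic bound for the Thorp shuffle. Recent preprints [8] place its mixing time between $2\log_2N-O(1)$ and $1600\log_2N$. Czumaj [9] studies other switching networks, and shuffles of large piles appear in [10, 11]. Goodrich and Mitzenmacher [12] analyze anonymity under buffer shuffling and ask about hypercube and expander topologies. Platnick and Anand [13] find optimal networks of adjacent swaps. Mironov [14] treats private swaps under a known schedule, and his linear test is of the kind used in the first step of our lower bound. We know of no earlier determination of the optimal constant for buffer shuffles of large blocks.

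Several of our tools are classical. We use Fourier analysis on the symmetric group [16], the comparison of operator norm with discrepancy [18], and a two-particle comparison in the style of Liggett [19]. Writing factorial moments as moments of a complex variable is the idea behind the Poisson representation [17]. Here we need a version that is both almost unimodular and concentrated.

## 2 Setting and Algorithm

The dataset has $m=Nb$ examples in $N$ blocks of size $b$. A **pass** partitions the blocks into groups of at most $n$. It then permutes the examples of each group uniformly, independently of everything else. A **schedule** is a sequence of passes. Blocks may be renamed for free, since renaming only changes the order in which they are later read.

A *fixed* schedule has prescribed groups and names. A *random* schedule draws them in advance from some distribution. The **error** of a schedule is the total variation distance between the resulting permutation and a uniform element of $S_m$.

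We take $n$ and $N$ to be powers of two with $2\le n\le N$, and set
$$L=\log_2N,\qquad d=\lceil\log_nN\rceil .$$

**Sweeps.** Let $s$ be a power of two. To *sweep* a set of $s$ blocks, label them by bit strings and split the bit positions into $\lceil\log_n s\rceil$ batches of at most $\log_2n$. For each batch, run the pass that groups the blocks whose labels agree outside that batch. Each individual example ends in a uniform block of the set. To sweep a partition is to sweep its cells in parallel.

**Expander pairs.** For every degree $s\ge3$ and every number of vertices per side, there is an $s$-regular bipartite multigraph whose nontrivial eigenvalues have modulus at most $2\sqrt{s-1}$ [15]. Take one with $N/s$ vertices per side and identify its edges with the blocks. Left and right endpoints define partitions $\mathcal A$ and $\mathcal B$ into cells of size $s$. We call these an *$s$-pair*.

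> **Algorithm 1 (random schedule).**
> 1. Rename the blocks uniformly at random.
> 2. Sweep all $N$ blocks.
> 3. Rename the blocks uniformly at random again.
> 4. Let $s$ be the power of two in $[L^{16},2L^{16})$. Sweep $\mathcal A$ and then $\mathcal B$ for an $s$-pair.

> **Algorithm 2 (fixed schedule, parameter $0<\eta\le1$).**
> 1. Sweep all $N$ blocks.
> 2. Let $r=\lceil32/\eta\rceil$, and let $s$ be the least power of $n$ with $s\ge L^r$. Take an $s$-pair.
> 3. Sweep $\mathcal A,\mathcal B,\mathcal A,\dots$ until $\lfloor(3/2+\eta)\log_nN\rfloor+3$ passes have been made in total.

## 3 Theory

### 3.1 Notations and Assumptions

Throughout, $N$ exceeds a sufficiently large constant and $b\ge L^{64}$. We have not optimized exponents of $L$. The letters $C,c$ denote positive absolute constants.

Let $\Pi_t$ be the $N\times N$ projection that averages over the groups of pass $t$. For a fixed schedule of $k$ passes, put
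$$Q_{\le t}=\Pi_1\cdots\Pi_t,\qquad Q_{>t}=\Pi_{t+1}\cdots\Pi_k,\qquad Q=Q_{\le k}.$$
Thus $Q(x,y)$ is the probability that an example moves from block $x$ to block $y$. Let $J$ have all entries $1/N$, and let $P=I-J$. A sweep of all blocks has $Q=J$. A run of $h\ge2$ alternating sweeps of an $s$-pair has
$$\|Q-J\|_{\rm op}\le(2/\sqrt s)^{h-1}.\tag{1}$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[\xi]_j=(\mathbb E|\xi|^j)^{1/j}$, and $(b)_a=b(b-1)\cdots(b-a+1)$.

### 3.2 Main Result

**Theorem 1 (random schedules).**

(a) *Algorithm 1 makes at most $d+2\lceil\log_n(2L^{16})\rceil$ passes and has error at most $1/L$.*

(b) *Every procedure with fewer than $d$ passes has error $1-o(1)$, even if it chooses the permutations within groups arbitrarily.*

In particular, for $n\ge2L^{16}$ the optimal number of passes is $d$, $d+1$ or $d+2$.

**Theorem 2 (fixed schedules).**

(a) *If $N\ge N_0(\eta)$ and $b\ge L^{2r^2}$, then Algorithm 2 has error at most $1/L$. It makes at most $(3/2+\eta)\log_nN+3$ passes.*

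(b) *Every fixed schedule with*
$$k\le\tfrac32(\log_nN-1)-12\log_nL$$
*passes has error at least $1-C/L$.*

Hence, when $n=N^{o(1)}$ and $b=L^{\omega(1)}$, the optimal numbers of passes are
$$(1+o(1))\log_nN\ \ \text{(random)},\qquad(\tfrac32+o(1))\log_nN\ \ \text{(fixed)}.$$
By conditioning, Theorem 2(b) also applies to a random schedule that is disclosed, for example to a storage provider who sees the block addresses.

**Proof Sketch.** We split the $\chi^2$ distance into levels. Level $j$ measures dependence among $j$ examples that is invisible among fewer. After one sweep, its weight is at most $(L^4\sqrt{1+N/j})^j$. Random renaming removes the factor $\sqrt N$, and a short expander stage removes the powers of $L$. Without renaming, the expander must also remove $\sqrt N$. It gains nearly a factor $n$ per pass, so this costs another $\frac12\log_nN$ passes.

The lower bound uses the fact that every block holds exactly $b$ examples at every intermediate time. This suppresses the variances of $N$ statistics of the output, each by a relative amount of about $N/n^k$. Together these deficits can be detected while $\sqrt N\cdot N/n^k$ is large. Complete proofs are in Appendix B.

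#### 3.2.1 Convergence Rate Analysis

Total variation cannot increase under post-processing. So for any dataset, loss and optimizer, the training run that follows either algorithm can be coupled to equal the run that follows a uniform shuffle, with probability at least $1-1/L$. Any guarantee for Shuffle-Once that holds with probability $1-\delta$ therefore holds here with probability $1-\delta-1/L$. This needs no convexity or smoothness, and it covers losses that couple the examples of a batch.

### 3.3 Complexity Analysis

The last pass can be done online, and replayed from its random seed in later epochs. A schedule with $k$ passes thus needs $2(k-1)N$ offline accesses. For $\mathcal T$ epochs, in the cost model of [1], we obtain the following.

| Method | Offline accesses | Online accesses | Guarantee |
|---|---|---|---|
| Shuffle-Once by random access | $m+N$ | $\mathcal TN$ | uniform order |
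| Corgi² [1] | $2N$ | $\mathcal TN$ | reduced block variance |
| Algorithm 1, $n\ge2L^{16}$ | $2(d+1)N$ | $\mathcal TN$ | nearly uniform order |
| Algorithm 2 | $\le((3+2\eta)\log_nN+4)N$ | $\mathcal TN$ | nearly uniform given the schedule |

### 3.4 Discussion

1. **Large buffers.** For small $d$, a simpler schedule is shorter. Two full sweeps that share their middle pass use $2d-1$ passes and have error $O(L^8/b)$ (Appendix B.6). Three passes therefore suffice when $n^2\ge N$.
2. **Block size.** Some lower bound on $b$ is needed. For $n=2$ and $b=1$, a pass has at most $2^{N/2}$ outcomes, so fixed schedules need $2\log_2N-O(1)$ passes. Our results are asymptotic, and the stated exponents put their hypotheses beyond practical sizes.
3. **Scope.** Theorem 2(b) concerns independent uniform shuffles of the buffers. It does not constrain methods that route examples by labels.

## References

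[1] E. Livne, G. Kaplun, E. Malach, S. Shalev-Shwartz. Corgi²: A hybrid offline-online approach to storage-aware data shuffling for SGD. arXiv:2309.01640.

[2] L. Xu et al. Stochastic gradient descent without full data shuffle. arXiv:2206.05830.

[3] A. Aggarwal, J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 1988.

[4] P. Sanders. Random permutations on distributed, external and hierarchical memory. *Inform. Process. Lett.*, 1998.

[5] G. Asharov et al. Bucket oblivious sort: An extremely simple oblivious sort. *SOSA*, 2020.

[6] J. Håstad. The square lattice shuffle. *Random Structures Algorithms*, 2006; correction, 2015.

[7] B. Morris. The mixing time of the Thorp shuffle. *SIAM J. Comput.*, 2008.

[8] OpenAI. Optimal-order mixing of the Thorp shuffle; Signed tensor densities and diagram budgets for the Thorp shuffle. Preprints, 2026.

[9] A. Czumaj. Random permutations using switching networks. *STOC*, 2015.

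[10] E. Nestoridi, G. White. Shuffling large decks of cards and the Bernoulli–Laplace urn model. arXiv:1606.01437.

[11] R. Goenka, J. Hermon, D. Schmid. Cutoff for generalised Bernoulli–Laplace urn models. arXiv:2511.10630.

[12] M. Goodrich, M. Mitzenmacher. Anonymous card shuffling and its applications to parallel mixnets. arXiv:1205.1579.

[13] J. Platnick, E. Anand. How many coin flips does it take to shuffle a deck? arXiv:2612.25892.

[14] I. Mironov. Mixing time of the random-pair Monte shuffle. arXiv:2611.03959.

[15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 2018.

[16] P. Diaconis. *Group Representations in Probability and Statistics*. IMS, 1988.

[17] C. Gardiner, S. Chaturvedi. The Poisson representation I. *J. Stat. Phys.*, 1977.

[18] B. Bollobás, V. Nikiforov. Hermitian matrices and graphs: Singular values and discrepancy. *Discrete Math.*, 2004.

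[19] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

[20] B. Bercu, B. Delyon, E. Rio. *Concentration Inequalities for Sums and Martingales*. Springer, 2015.

[21] W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.

## Appendix A: Complex Weights

Call a centered random vector $z\in\mathbb C^q$ *$v$-subgaussian* if $\mathbb Ee^{\operatorname{Re}\langle\theta,z\rangle}\le e^{v\|\theta\|^2}$ for all $\theta$. We use the standard consequences
$$[\langle\theta,z\rangle]_j\le C\sqrt{vj}\,\|\theta\|,\qquad\mathbb Ee^{\|z\|^2/(8v)}\le2^q,\qquad[\|z\|]_j\le C\sqrt{v(q+j)}.\tag{2}$$
The middle inequality follows by averaging the definition over Gaussian $\theta$.

### A.1 One buffer

Consider a group of $q$ blocks, holding $M=qb$ examples. Prescribe destination blocks for some of them, with $a_w$ sent to block $w$. The probability of this event is $q^{-|a|}W(a)$, where
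$$W(a)=\frac{q^{|a|}\prod_w(b)_{a_w}}{(M)_{|a|}},\qquad|a|=\sum_wa_w\le M.$$
Equivalently, $W(a)$ is the probability that $M-|a|$ independent uniform choices of a block give counts $b-a_w$, divided by the probability that $M$ choices give all counts $b$. The denominator is at least $\Pr(\mathrm{Poisson}(b)=b)^q\ge(e\sqrt b)^{-q}$. Hence
$$W(a)\le(e\sqrt b)^q.\tag{3}$$

**Lemma 1.** *Let $1\le\ell\le b^{1/3}$ be an integer. There is a random $Z\in\mathbb C^q$ such that $\mathbb E\prod_wZ_w^{a_w}=W(a)$ for all $|a|\le M$, every $|Z_w|\le e^{3/\ell}$, and $Z-\mathbf 1$ is $C\ell^2/b$-subgaussian.*

*Proof.* Put $\varepsilon=1/\ell$.

*The numerator.* For an integer $h\ge1$, let $R=1+h^{-1/2}$ and $s_a=(h)_a/(hR)^a$. For $a\le h$, with $t=(1-a/h)/R\le1/R$,
$$s_a-2s_{a+1}+s_{a+2}=s_a\Big((1-t)^2-\frac t{hR}\Big)\ge s_a\frac{(R-1)^2-1/h}{R^2}=0.$$
So $(s_a)$ is convex and finitely supported, with $s_0=1$. It is therefore a mixture of the sequences $(1-a/i)_+$, which are the Fourier coefficients of the Fejér densities. Hence there is a random $V_h$ with $|V_h|=h+\sqrt h$ and $\mathbb EV_h^a=(h)_a$ for all $a$.

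Write $b=\sum_ih_i$ with $\ell^2\le h_i\le2\ell^2$, and let $U=b^{-1}\sum_iV_{h_i}$ with independent summands. Vandermonde's identity gives $\mathbb EU^a=(b)_a/b^a$. Also $|U|\le1+\varepsilon$, and $U-1$ is $C\ell^2/b$-subgaussian by Hoeffding's lemma. Take independent copies $U_1,\dots,U_q$.

*The denominator.* Let $\Gamma_h$ denote a gamma variable of shape $h$. Then $\mathbb E(M/\Gamma_{M+1})^i=M^i/(M)_i$ for $i\le M$. Independently of the $U_w$, let
$$Y=\min\{M/\Gamma_{M+1},\,1+\varepsilon\},\qquad Z^0_w=YU_w.$$
Without the truncation, $Z^0$ would have the required moments. With it, the errors $\delta(a)=W(a)-\mathbb E\prod_w(Z^0_w)^{a_w}$ satisfy
$$0\le\delta(a)\le W(a)\Pr\Big(\Gamma_{M+1-|a|}<\frac M{1+\varepsilon}\Big)\le(e\sqrt b)^q(1+\varepsilon)^{|a|}p^2,\qquad p=e^{-M\varepsilon^2/16}.$$
The last step uses (3), Markov's inequality for $e^{-\varepsilon\Gamma}$, and $\log(1+\varepsilon)-\varepsilon/(1+\varepsilon)\ge\varepsilon^2/8$.

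*The correction.* Let $R_*=(1+\varepsilon)^3$. On the torus $\{(R_*e^{i\vartheta_w})_w\}$, average the product Poisson kernel over the law of $Z^0$. This gives a density $\varphi$, relative to the uniform law, with the same holomorphic moments as $Z^0$. Since $|Z^0_w|\le(1+\varepsilon)^2$, we have $\varphi\ge(\varepsilon/3)^q$. Set
$$\tilde\varphi(\vartheta)=\varphi(\vartheta)+\frac2p\sum_{0<|a|\le M}\delta(a)R_*^{-|a|}\cos(a\cdot\vartheta).$$
The added term has modulus at most $2p(e\sqrt b)^q(3/\varepsilon)^q$. This is at most $(\varepsilon/3)^q$, because $b\varepsilon^2\ge b^{1/3}$ and $b$ is large. So $\tilde\varphi$ is a probability density, and its moment of order $a$ exceeds that of $Z^0$ by $\delta(a)/p$.

Let $Z$ be $Z^0$ with probability $1-p$, and a sample from $\tilde\varphi$ otherwise. It has the required moments and bound.

*Concentration.* Fix a unit vector $\theta$. We have $Z^0-\mathbf 1=Y(U-\mathbf 1)+(Y-1)\mathbf 1$ and $\Pr(|Y-1|>u)\le Ce^{-cMu^2}$. Thus $\Pr(|\langle\theta,Z^0-\mathbf 1\rangle|>u)\le Ce^{-cbu^2/\ell^2}$. On the other branch, which has probability $e^{-qb/(16\ell^2)}$, we have $|\langle\theta,Z-\mathbf 1\rangle|\le C\sqrt q$. So $Z$ satisfies a tail bound of the same form. Since $\mathbb EZ=\mathbf 1$, the claim follows. ∎

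### A.2 A whole schedule

Draw these vectors independently for every group of every pass. Let $D_t=I+\operatorname{diag}(z_t)$ hold the weights of pass $t$, and define
$$A=\Pi_1D_1\cdots\Pi_kD_k,\qquad A^\circ=\Pi_1D_1\cdots D_{k-1}\Pi_k.$$
Unless stated otherwise we take $\ell=L$. Then each $z_t$ is $v$-subgaussian with $v=CL^2/b$.

**Lemma 2.** *Fix a schedule of $k\le3L$ passes, with groups of any size.*

(a) *For every allowed $\ell$, distinct examples starting in blocks $x_1,\dots,x_j$ end in blocks $y_1,\dots,y_j$ with probability $\mathbb E\prod_iA(x_i,y_i)$. Entrywise, $|A|,|A^\circ|\le e^{3k/\ell}Q$.*

(b) *For every fixed matrix $\theta$, both $\langle\theta,A-Q\rangle$ and $\langle\theta,A^\circ-Q\rangle$ are subgaussian with parameter $C(L^3/b)\sum_{x,y}Q(x,y)|\theta(x,y)|^2$.*

*Proof.* Call a tuple admissible if it has at most $b$ entries in each block. By Lemma 1, $\mathbb E(\Pi_tD_t)^{\otimes j}$ gives the correct transition probabilities from admissible tuples, and it sends them only to admissible tuples. Multiplying over the independent passes gives the formula in (a). The entrywise bound follows by expanding the product.

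For (b), put $F_t=\Pi_1D_1\cdots D_{t-1}\Pi_t$. Then
$$A-Q=\sum_{t=1}^kF_t\operatorname{diag}(z_t)\,Q_{>t}\tag{4}$$
is a sum of martingale differences. Omitting the last term gives $A^\circ-Q$. Suppose $|F|\le CQ_{\le t}$ and $|H|\le CQ_{>t}$ entrywise. Since $\sum_{x,y}Q_{\le t}(x,w)Q_{>t}(w,y)=1$, Cauchy–Schwarz gives
$$\sum_w\Big|\sum_{x,y}F(x,w)\theta(x,y)H(w,y)\Big|^2\le C'\sum_{x,y}Q(x,y)|\theta(x,y)|^2.\tag{5}$$
Apply this to each term of (4) and add the subgaussian parameters. ∎

### A.3 Fourier levels

Let $\mu$ be the law of the permutation, and let $\hat\mu(\lambda)$ be its Fourier transform at the irreducible representation $\lambda\vdash m$. The *level* of $\lambda$ is $m-\lambda_1$. Define
$$\omega_j=\sum_{\text{level }j}\dim\lambda\;\|\hat\mu(\lambda)\|^2,\qquad\rho_j=\max_{\text{level }j}\|\hat\mu(\lambda)\|_{\rm op}.$$
By Plancherel's formula [16], $\sum_{j\ge1}\omega_j$ is the $\chi^2$ distance from uniform. So a schedule $\mathcal S$ followed by an independent schedule $\mathcal E$ satisfies
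$$4\,\mathrm{error}^2\le\sum_{j\ge1}\omega_j(\mathcal S)\,\rho_j(\mathcal E)^2.\tag{6}$$

**Lemma 3.** *Consider a fixed or random schedule, with renamings included in $A$ as permutation matrices. Let $\Delta=PAP$, with further factors $P$ inserted between passes if desired. Let $\Delta'$ be an independent copy. Then*
$$\omega_j\le(e^2m/j)^j\,\mathbb E|\langle\Delta,\Delta'\rangle|^j,\qquad\rho_j^2\le e^j\,\mathbb E|\langle\Delta,\Delta'\rangle|^j,\qquad\rho_j\le e^{j/2}\,\mathbb E\|\Delta\|_{\rm op}^j.$$

*Proof.* Let $\mathcal H$ be the level-$j$ part of the space of functions on $j$-tuples of distinct positions. By Young's rule, each $\lambda$ of level $j$ occurs in $\mathcal H$ with multiplicity $\dim(\lambda_2,\lambda_3,\dots)$. This is at least $\dim\lambda/\binom mj$, as one sees by choosing the entries below the first row of a standard tableau. No such $\lambda$ occurs for $(j-1)$-tuples.

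Regard an element of $\mathcal H$ as a signed initial distribution. All its $(j-1)$-marginals vanish, initially and after every pass. Passing from positions to blocks is a linear map of norm at most $b^{j/2}$. The block distribution then evolves by $\mathbb EA^{\otimes j}$. Because its marginals vanish, inserting $P^{\otimes j}$ before or after any pass has no effect. So it also evolves by $\mathbb E\Delta^{\otimes j}$.

At the end, positions are uniform given blocks. An admissible tuple of blocks has $\prod_y(b)_{a_y}\ge(b/e)^j$ lifts, so returning to positions has norm at most $(e/b)^{j/2}$. The transition operator on $\mathcal H$ therefore has Frobenius and operator norms at most $e^{j/2}$ times those of $\mathbb E\Delta^{\otimes j}$. To finish, use $\|\mathbb E\Delta^{\otimes j}\|^2=\mathbb E\langle\Delta,\Delta'\rangle^j$ and $\binom mj\le(em/j)^j$. ∎

## Appendix B: Proofs

### B.1 What a sweep leaves behind

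We use Bernstein's inequality for permutations [20, Chapter 4] in moment form. If $c$ is an $N\times N$ array with total sum zero and $\pi$ is uniform, then
$$\Big[\sum_xc(x,\pi x)\Big]_j\le C\sqrt{j/N}\,\|c\|+Cj\max|c|.\tag{7}$$

**Lemma 4.** *A sweep of all blocks has $\omega_1=0$, $\sum_j\omega_j\le(e\sqrt b)^{LN}$, and*
$$\omega_j\le\big(L^4\sqrt{1+N/j}\big)^j.$$
*With independent uniform renamings before and after, these statements still hold, and also $\omega_j\le L^{6j}$.*

*Proof.* Since $Q=J$, we have $\omega_1=0$. By (3), each trajectory of the block assignment has probability at most $(e\sqrt b)^{dN}$ times its probability for independent walkers. Such walkers end uniformly in $[N]^m$. So the density of the output is at most $(e\sqrt b)^{dN}$, which bounds $\sum_j\omega_j$.

Let $X=A-J$, so that $\Delta=PXP$. Since $Q=J$, the adjoint form of (5) gives
$$\|F_t\operatorname{diag}(z)Q_{>t}\|\le C\|z\|/\sqrt N\quad\text{for all }z.\tag{8}$$
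With (2) and (4), this yields $[\|X\|]_j\le CL^2\sqrt{(N+j)/m}$. Lemma 2(b) gives, for fixed $\theta$,
$$[\langle\theta,\Delta\rangle]_j\le CL^{3/2}\sqrt{j/m}\,\|\theta\|.\tag{9}$$
Conditioning on $\Delta'$, and on any renamings, we obtain
$$[\langle\Delta,\Delta'\rangle]_j\le CL^{7/2}\sqrt{j(N+j)}/m.\tag{10}$$
Lemma 3 now gives the first bound on $\omega_j$. This implies the second for $j\ge N$.

Let $2\le j<N$, and let $R,R'$ be independent uniform permutation matrices. It suffices to show
$$[\langle R\Delta R',\Delta'\rangle]_j\le CL^5j/m.\tag{11}$$

Split each $z_t=z_t^s+z_t^l$, where $z_t^l$ keeps the coordinates of modulus above $\tau=\sqrt{16v\log(2N)}$. Summing over the possible supports $S$ of $z_t^l$ and using (2),
$$\mathbb Ee^{\|z_t^l\|^2/(16v)}\le\sum_S(2N)^{-|S|}\,\mathbb Ee^{\|(z_t)_S\|^2/(8v)}\le(1+1/N)^N\le e.$$
Split (4) accordingly, keeping $F_t$ unchanged, and center both parts to get $\Delta=\Delta^s+\Delta^l$. The entries of $\Delta^s$ have modulus at most $\alpha=CL\tau/N$. By (8), $[\|\Delta^l\|]_j\le CL^2\sqrt{j/m}$. Now
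$$\langle R\Delta R',\Delta'\rangle=\langle R\Delta^sR',\Delta'^s\rangle+\langle R\Delta R',\Delta'^l\rangle+\langle R\Delta^lR',\Delta'\rangle-\langle R\Delta^lR',\Delta'^l\rangle.$$
By (9) for the two middle terms, and Cauchy–Schwarz for the last, each of these three has $j$th moment norm at most $CL^4j/m$.

For the first term, condition on $\Delta^s$ and $\Delta'^s$. Both have zero row and column sums. Let $c(x,x')$ be the inner product of row $x'$ of $\Delta^sR'$ with row $x$ of $\Delta'^s$. Applying (7) to $R'$ and using $j<N$ gives $[c(x,x')]_j\le C\sqrt{jN}\alpha^2$. By Minkowski's inequality, $[\|c\|]_j\le CN\sqrt{jN}\alpha^2$. Also $\max|c|\le N\alpha^2$, and $c$ has total sum zero. Applying (7) to $R$ bounds the first term by $CjN\alpha^2\le CL^5j/m$. This proves (11). ∎

### B.2 What an expander removes

Put $j_0=mb^{-1/4}$.

**Lemma 5.** *Fix a schedule of at most $3L$ passes. Let $\sigma=\|Q-J\|_{\rm op}$, and suppose its first and last passes each have at most $N'$ groups.*

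(a) *For all $j\ge1$, $\;[\|A^\circ-J\|_{\rm op}]_j\le L^3\big(\sigma+\sqrt{(N'+j)/m}\big)$.*

(b) *If $\sigma\le1/10$, then $\rho_j\le e^{-j_0/40}$ for all $j>j_0$.*

*Proof.* (a) Let $X=A^\circ-Q$, and write $X(S,T)$ for the sum of its entries over $S\times T$. A nonnegative unit vector with sorted entries $f_1\ge f_2\ge\cdots$ is a combination of the normalized indicators of its level sets. The coefficients sum to $\sum_if_i(\sqrt i-\sqrt{i-1})\le C\sqrt L$. Since $X=\Pi_1X\Pi_k$, it follows that
$$\|X\|_{\rm op}\le CL\max_{S,T}\frac{|X(S,T)|}{\sqrt{|S||T|}},$$
where $S$ and $T$ are unions of groups of the first and last pass. There are at most $4^{N'}$ such pairs.

We have $Q(S,T)\le|S||T|/N+\sigma\sqrt{|S||T|}$. If the second term is the larger one, then $|X|\le CQ$ bounds the ratio by $C\sigma$. Otherwise, Lemma 2(b) shows that $X(S,T)/\sqrt{|S||T|}$ is $CL^3/m$-subgaussian. By a union bound, the maximum over these remaining pairs has $j$th moment norm at most $C\sqrt{L^3(N'+j)/m}$. This proves (a).

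(b) Take $\ell=\lfloor b^{1/3}\rfloor$, so that $|A|\le\Lambda Q$ with $\Lambda=e^{9L/\ell}$. The largest singular value of $A$ satisfies $s_1\le\Lambda$. We claim that $s_2\le0.95\Lambda$.

Let $f_1,f_2$ be an orthonormal basis of any complex plane, and let $f$ be a uniform unit vector in it. Then $\mathbb E|f(x)|=\frac23(|f_1(x)|^2+|f_2(x)|^2)^{1/2}$. So some unit $f$ in the plane has $\sum_x|f(x)|\le\frac23\sqrt{2N}$. For this $f$,
$$\|Af\|^2\le\Lambda^2\big\|Q|f|\big\|^2\le\Lambda^2(8/9+\sigma^2).$$
The claim follows from the min-max principle.

By Lemma 2(a) with $j=m$, the transition matrix on block assignments is a principal submatrix of $\mathbb EA^{\otimes m}$. Both matrices commute with relabeling the examples. The law $\mu$ is invariant on both sides under permutations within blocks. Hence the transition matrix has norm $\|\hat\mu(\lambda)\|_{\rm op}$ on its $\lambda$-isotypic subspace.

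Let $\lambda$ have level $j$. On the $\lambda$-isotypic subspace of $(\mathbb C^N)^{\otimes m}$, the norm of $A^{\otimes m}$ is at most $s_1^{m-j}s_2^j$. Indeed, the singular value decomposition reduces this to diagonal $A$. By Young's rule, the subspace involves only words in which no symbol occurs more than $\lambda_1=m-j$ times. Therefore, for $j>j_0$,
$$\rho_j\le\Lambda^m0.95^j\le\exp\big(CLmb^{-1/3}-j_0/20\big)\le e^{-j_0/40}.\qquad∎$$

Note that $LN\log(e\sqrt b)\le j_0/40$. Let $\mathcal S$ be a full sweep, with or without renamings, and let $\mathcal E$ satisfy the hypothesis of Lemma 5(b). Then (6) becomes
$$4\,\mathrm{error}^2\le\sum_{2\le j\le j_0}\omega_j(\mathcal S)\,\rho_j(\mathcal E)^2+e^{-j_0/40}.\tag{12}$$

### B.3 Proof of Theorem 1

(a) Let $\mathcal S$ be steps 1–3 of Algorithm 1, and let $\mathcal E$ be step 4. By (1), $\mathcal E$ has $\sigma\le2L^{-8}$. Also $\|PAP\|_{\rm op}\le C\|A^\circ-J\|_{\rm op}$. For $j\le j_0$, Lemmas 3 and 5(a) give
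$$\rho_j(\mathcal E)\le\big(CL^3(L^{-8}+b^{-1/8})\big)^j\le L^{-4j}.$$
By Lemma 4, the sum in (12) is at most $\sum_{j\ge2}L^{-2j}$. So the error is at most $1/L$.

(b) Postpone all renamings to the end. A pass has at most $N^N$ choices of groups, and at most $n^m$ choices of destination blocks. So $k$ passes reach at most $N^{(k+1)N}n^{km}$ block assignments. By the estimate preceding (3), there are at least $N^m(e\sqrt b)^{-N}$ assignments in all. If $k<d$, then $n^k\le N/2$. The reachable fraction is then at most $2^{-m}N^{LN}(e\sqrt b)^N=o(1)$. ∎

### B.4 Proof of Theorem 2(a)

We cut an initial part $\mathcal E$ of step 3 into $u$ segments. Each segment will satisfy $\sigma\le\sigma_*$ and $\sqrt{N'/m}\le\sigma_*$.

*Case $n\ge L^r$.* Here $s=n$, and each sweep of a partition is one pass. A segment is two consecutive passes, and neighboring segments overlap in one pass. Take $\sigma_*=2/\sqrt n$ and $N'=N/n$. Insert $P$ between all passes. Since $P$ commutes with the projections $\Pi_t$,
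$$\Delta=\prod_{t=1}^u\big(P\,\Pi_tD_t\Pi_{t+1}\big)\cdot PD_{u+1}P.$$
Each new segment costs $\kappa=1$ pass.

*Case $n<L^r$.* Here $s<L^{2r}$. A segment is $r$ consecutive sweeps, and segments are disjoint. Take $\sigma_*=(2/\sqrt s)^{r-1}\ge L^{-r^2}\ge b^{-1/2}$ and $N'=N$. Insert $P$ between segments. Each segment costs $\kappa=r\log_ns\le2r^2\log_nL$ passes.

In both cases, for $N\ge N_0(\eta)$,
$$(3L^3\sigma_*)^2\le n^{-(1-8/r)\kappa}.$$
Choose the least $u$ with $(3L^3\sigma_*)^{2u}\le N^{-1/2}L^{-6}$. The number of passes in $\mathcal E$ is then at most
$$\frac{\log_n(\sqrt N L^6)}{1-8/r}+\max\{2,\,2r^2\log_nL\}\le(\tfrac12+\eta)\log_nN+2.$$
So $\mathcal E$ fits within Algorithm 2. Later passes cannot increase the error.

In both cases $\|\Delta\|_{\rm op}$ is at most $C$ times the product of the $u$ independent segment norms $\|A^\circ-J\|_{\rm op}$. The constant absorbs the leftover diagonal factors, each of norm at most $e^{3/L}$. For $j\le j_0$ we have $9L^6j/m\le1$, so Lemmas 3 and 5(a) give
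$$\rho_j(\mathcal E)^2\le\big(C\max\{N^{-1/2}L^{-6},\ L^6j/m\}\big)^j.$$
By Lemma 4, the $j$th term of (12) is at most
$$\big(CL^{-2}+CL^{10}(N+j)/m\big)^j\le L^{-j}.$$
Hence $4\,\mathrm{error}^2\le3L^{-2}$. ∎

### B.5 Proof of Theorem 2(b)

Fixed renamings can be postponed to the end, where they do not affect the error. So assume there are none. Let example $i$ start in block $x_i$ and end in block $y_i$, and write $p_i=(x_i,y_i)$. We regard the uniform law as one pass with a single group. Lemma 2 applies to it with $Q=J$.

**Step 1: linear tests.** For a uniform permutation of $M\ge2$ items, the variance of $\sum_ic(i,\pi i)$ is at most $M/(M-1)$ times the sum of the variances of its terms [21]. Apply this to each increment of the Doob martingale over the passes. For real $\theta$ we get
$$\operatorname{Var}\sum_i\theta(p_i)\le2\sum_i\operatorname{Var}\theta(p_i)\le2b\sum_pQ(p)\theta(p)^2.$$
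Let $\mathcal X$ be the set of rows $x$ with $\max_yQ(x,y)\le2/N$.

Suppose $|\mathcal X|<N/2$. Choose one entry above $2/N$ in each remaining row, and let $\theta$ be the indicator of these entries. The statistic has mean at least $b$ under the schedule, and at most half that mean under the uniform law. Chebyshev's inequality gives error at least $1-C/b$.

Next let $\theta$ be $Q-J$ restricted to the rows in $\mathcal X$. The two means differ by $b\|\theta\|^2$, and both variances are at most $4b\|\theta\|^2/N$. If $m\|\theta\|^2>L$, the error is at least $1-C/L$. We may therefore assume
$$|\mathcal X|\ge N/2,\qquad\sum_{x\in\mathcal X}\sum_y(Q(x,y)-1/N)^2\le L/m.\tag{13}$$

**Step 2: a quadratic test.** Let $t\ge0$ be least such that $n^{k-t}\le N/2$, and put $a=n^t$. Either $a=1$ or $a\le n^{k+1}/N$. The hypothesis says $n^{2k+3}L^{24}\le N^3$, so in both cases $N/a^2\ge nL^8$.

For each block $w$, define
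$$f_w(x)=\mathbf 1_{\mathcal X}(x)\,Q_{\le t}(x,w),\qquad g_w(y)=Q_{>t}(w,y)-1/N,\qquad\phi_w(x,y)=f_w(x)g_w(y).$$
Then set
$$K=\sum_w\phi_w\phi_w^{\mathsf T},\qquad V=\sum_{i\ne i'}K(p_i,p_{i'}),\qquad\zeta=\frac bN\|K\|,\qquad\gamma=N\|K\|.$$

Row $w$ of $Q_{>t}$ has at most $N/2$ nonzero entries, so $\|g_w\|^2\ge1/N$. The vector $f_w$ has at most $a$ nonzero entries. With $s_w=\sum_xf_w(x)$, this gives $\|f_w\|^2\ge s_w^2/a$. Since $\sum_ws_w=|\mathcal X|\ge N/2$,
$$\gamma^2\ge N^2\sum_w\|\phi_w\|^4\ge\frac1{a^2}\sum_ws_w^4\ge\frac N{16a^2}\ge\frac{nL^8}{16}.\tag{14}$$

**Step 3: the mean under the schedule.** Fix $f\ge0$ and a real vector $g$. Put $f^h=Q_{\le h}^{\mathsf T}f$ and $g^h=Q_{>h}g$. Let $y_i^h$ be the block of example $i$ after $h$ passes, and define
$$\Psi_h=\mathbb E\sum_{i\ne i'}f(x_i)f(x_{i'})\,g^h(y_i^h)\,g^h(y_{i'}^h),\qquad\Phi_h=\sum_wf^h(w)^2g^h(w)^2.$$
In pass $h$, examples in different groups move independently. For two examples in the same group $G$, their values of $g^h$ have covariance $-\operatorname{Var}_G(g^h)/(b|G|-1)$. Hence
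$$\Psi_{h-1}-\Psi_h=\sum_G\frac{\operatorname{Var}_G(g^h)}{b|G|-1}\sum_{i\ne i'}f(x_i)f(x_{i'})\Pr(i,i'\text{ enter }G)\ge0.$$

For two examples, the factor $W$ of Appendix A.1 is at least $1-1/b$. So the joint probability above is at least $(1-1/b)^k$ times the product of its marginals. The nonnegative numbers $c_i=f(x_i)\Pr(i\text{ enters }G)$ come in batches of $b$ equal values. Thus $\sum_{i\ne i'}c_ic_{i'}\ge(1-1/b)(\sum_ic_i)^2$. Finally, $\sum_ic_i$ equals $b|G|$ times the common value of $f^h$ on $G$. Since $(1-1/b)^{k+1}\ge1/2$,
$$\Psi_{h-1}-\Psi_h\ge\frac b2\sum_wf^h(w)^2\big(g^h(w)^2-g^{h-1}(w)^2\big)\ge\frac b2(\Phi_h-\Phi_{h-1}).$$
The last step is Jensen's inequality, because $f^h=\Pi_hf^{h-1}$ and $g^{h-1}$ is constant on groups.

We have $\Psi_0=(bf^{\mathsf T}Qg)^2-b\Phi_0$. Summing over $h\le t$ gives
$$\Psi_k\le\Psi_t\le(bf^{\mathsf T}Qg)^2-\frac b2\Phi_t.$$
For $(f,g)=(f_w,g_w)$, we have $\Phi_t=\sum_{w'}\langle\phi_w,\phi_{w'}\rangle^2$ and $f^{\mathsf T}Qg=\langle\phi_w,Q-J\rangle$. Summing over $w$ and using (13),
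$$\mathbb EV\le b^2\|K\|\frac Lm-\frac b2\|K\|^2=\Big(L-\frac\gamma2\Big)\zeta.\tag{15}$$

**Step 4: reduction to the complex weights.** This step holds under both laws. View $A$ as a vector indexed by $p=(x,y)$, and put
$$K^*(p,p')=\big(1-\mathbf 1_{x=x'}/b\big)K(p,p'),\qquad\xi=bK^*A,\qquad\bar V=b^2A^{\mathsf T}K^*A,\qquad S=b\sum_pQ(p)|\xi(p)|^2.$$
Lemma 2(a) gives $\mathbb EV=\mathbb E\bar V$.

Expand $\mathbb EV^2$ and $\mathbb E\bar V^2$ as sums over two ordered pairs of examples. The terms with four distinct examples agree, again by Lemma 2(a). Since $|A|\le CQ$, the terms with two distinct examples contribute at most
$$Cb^2\sum_{p,p'}Q(p)Q(p')K(p,p')^2\le C\zeta^2$$
to either expansion. Here we used that $K$ is supported on rows in $\mathcal X$.

In the terms with three distinct examples, allow the two unshared indices to coincide. This changes the sum by at most $C\zeta^2$. The resulting sums are four times the expectations of
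$$\sum_i\sum_yA(x_i,y)\xi(x_i,y)^2\qquad\text{and}\qquad\sum_i\Big(\sum_yA(x_i,y)\xi(x_i,y)\Big)^2,$$
respectively. Both expressions have modulus at most $CS$.

Each $g_w$ sums to zero, so $K^*J=0$ and $\xi=bK^*(Q-J)+bK^*(A-Q)$. By (13) and Lemma 2(b),
$$[\xi(p)]_4^2\le Cb^2L^3\|K(p,\cdot)\|^2/m.$$
Since $Q\le2/N$ on the support of $\xi$, Minkowski's inequality gives $[S]_2\le CL^3\zeta^2$. Therefore
$$|\mathbb EV^2-\mathbb E\bar V^2|\le CL^3\zeta^2.\tag{16}$$

**Step 5: the variance under the schedule.** Apply the Efron–Stein inequality to $\bar V$, as a function of the independent weight vectors of the groups. Resampling group $G$ of pass $h$ changes $A$ to $A'$ and $\xi$ to $\xi'$, with
$$A-A'=F_h\operatorname{diag}(z_G-z_G')H_h,\qquad\bar V-\bar V'=b\,(A-A')^{\mathsf T}(\xi+\xi').$$
Here $H_h=\Pi_{h+1}D_{h+1}\cdots\Pi_kD_k$, so $|H_h|\le CQ_{>h}$. The contributions of $\xi$ and $\xi'$ have equal second moments, by exchangeability. Cauchy–Schwarz within each group, followed by (5) with $\theta=\xi$, gives
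$$\mathbb E|\bar V-\mathbb E\bar V|^2\le C\sum_{h=1}^k\mathbb E\Big(bS\max_G\|z_G-z_G'\|^2\Big).$$
Groups have at most $n$ blocks. A union bound over the blocks gives $[\max_G\|z_G-z_G'\|^2]_2\le CnvL\le CnL^3/b$. Together with the bound on $[S]_2$ and (16), this yields
$$\operatorname{Var}V\le CnL^7\zeta^2.\tag{17}$$

**Step 6: the uniform law.** Here $A=J+J\operatorname{diag}(z)$, so
$$\bar V=\frac{b^2}{N^2}\sum_w\Big(s_w^2-\frac{\|f_w\|^2}b\Big)(g_w^{\mathsf T}z)^2.$$
Each coefficient in parentheses lies in $[0,a\|f_w\|^2]$. Also $\sum_w\|\phi_w\|^2\le\sqrt N\|K\|$ and $a\le\sqrt N$. Thus
$$[\bar V]_2\le C\frac{b^2}{N^2}\,av\sqrt N\|K\|\le CL^2\zeta.$$
By (16), $\mathbb EV^2\le CL^4\zeta^2$ under the uniform law.

Consider the event $\{V\le-\gamma\zeta/4\}$. By (14), (15) and (17), it has probability at least $1-C/L$ under the schedule. By Step 6 and (14), it has probability at most $C/L$ under the uniform law. ∎

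### B.6 Two sweeps

Run a full sweep and then its reverse. The two middle passes have the same groups, so they merge into one. For $j\le j_0$, Lemma 3 and (10) bound the $j$th term of (12) by $u_j^j$, where
$$u_j=L^8(N+j)/m\le\min\{1/2,\ 2jL^8/b\}.$$
Hence $4\,\mathrm{error}^2\le\sum_{j\ge2}(2jL^8/b)^2\,2^{2-j}+e^{-j_0/40}\le CL^{16}/b^2$. ∎
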